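# Faster Consensus via a Few Long Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static symmetric consensus controllers for single integrators when every link has its own constant, unknown delay, bounded by a nondecreasing function of its length in hops. We show that robust stability is governed by a weighted median of the delay bounds. As a consequence, however fast the delays grow, a fixed number of hops is within a constant factor of optimal on a bounded-degree family of networks if and only if the family is an expander family. For power-law delays we also find the order of the optimal speed on rings, tori and hypercubes, up to logarithmic factors at one critical exponent. On a ring of $N$ agents where $n$ hops take up to $n^\alpha$ steps, $\alpha>2$, it is $\Theta(N^{-2}(\log N)^{1/\log_2(\alpha/2)})$. This order is attained by adding an arbitrarily small fraction of long links.

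## I. Introduction

Long links spread information quickly across a network, but they deliver old data. How far a distributed controller should reach is therefore a basic design question.

One line of work lets latency depend on the architecture. Work [1] studies consensus under wireless interference, and [2] shows that decentralized control can have smaller variance than centralized control. Ballotta and Gupta [3] address convergence speed. They link all agents within $n$ hops, delay every measurement by $f(n)$, and optimize the gains. Their experiments on random graphs indicate that few hops are optimal when $f$ grows quickly, whatever the topology. In [2], [3], however, admitting long links also delays the short ones. This leaves open whether long links are unhelpful because of their own latency.

A second line of work gives each link its own delay. Multi-hop relaying is considered in [4], and sufficient conditions for consensus under heterogeneous delays appear in [5], [6]. The closest results are due to Bliman and Ferrari-Trecate [7], in continuous time. Their Theorem 5 gives the exact margin when all links share one delay bound. Their Theorem 7 shows that delay-free links tolerate arbitrary delays on the remaining links essentially when their Laplacian dominates that of the rest. Hop-dependent delays lie between these two cases, since they span many finite scales.

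In this paper we give a sufficient and a necessary stability condition for arbitrary link-wise delay bounds, with constants independent of the network. They involve the quantiles just above and just below the median delay seen by each disagreement vector. They lead to a semidefinite design of links and gains that is optimal up to a polylogarithmic factor, and to our main conclusion: *when each link carries its own bounded, unknown delay, no delay law makes a fixed number of hops order-optimal on bounded-degree networks, unless they are expanders.*

The mechanism is as follows. A layer of slow links can be almost as strong as all faster layers together. If it is long enough, it matters only for modes so slow that the earlier layers look instantaneous. Each layer then nearly doubles the speed. Our converse shows that this factor two is the right one, even with signed and nonuniform gains.

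Section II describes the model. Section III treats stability and gain design, and Section IV derives the optimal architectures. Section V concludes. The longer proofs are in the Appendix.

## II. Setup

### A. System Model

**Agent Dynamics.** There are $N\ge2$ agents with scalar dynamics $x_i(k+1)=x_i(k)+u_i(k)$. They are the nodes of a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ of maximum degree $\Delta$.

A *link* is any pair $e=\{i,j\}$ of agents, and its *length* $|e|$ is their distance in $\mathcal G$. Links outside $\mathcal E$ are *shortcuts*. Let $\chi_e$ be the difference of the $i$th and $j$th unit vectors, and let $L_e\doteq\chi_e\chi_e^\top$. Writing $\lambda_2(\cdot)$ for the smallest eigenvalue on $\mathbf 1^\perp$, we set
$$L\doteq\frac1{2\Delta}\sum_{e\in\mathcal E}L_e\preceq I,\qquad \gamma\doteq\lambda_2(L).$$

**Feedback Control.** Each link feeds back the delayed mismatch between its endpoints, as in [7].

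**Assumption 1 (Link delays).** Link $e$ has a constant, unknown, real delay $\sigma_e\in[0,\tau_e]$. Here $\tau_e=f(|e|)$, and the *delay law* $f$ is a nondecreasing sequence of positive integers.

**Assumption 2 (Gains).** A controller $w$ assigns a real gain $w_e$, of either sign, to each link. It *uses* $e$ if $w_e\ne0$, and its *range* is the largest length it uses.

The closed loop is
$$x(k+1)=x(k)-\sum_e w_eL_e\,x(k-\sigma_e).\tag{II.1}$$
For $\sigma=j+\vartheta$ with $j$ an integer and $0\le\vartheta<1$, the term $x(k-\sigma)$ means $(1-\vartheta)x(k-j)+\vartheta x(k-j-1)$. This is the exact sampled model of an integrator whose held input arrives $\sigma$ periods late. The corresponding transfer function is
$$p_\sigma(z)\doteq(1-\vartheta)z^{-j}+\vartheta z^{-j-1}.$$

We write $K\doteq\sum_ew_eL_e$ and $\bar K\doteq\sum_e|w_e|L_e$. A subscript restricts the sum. Thus $\bar K_{\mathcal A}$ runs over a set $\mathcal A$ of links, and $\bar K_{\le t}$ over the links with $\tau_e\le t$.

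### B. Problem Formulation

Dynamics (II.1) preserve the average. The convergence rate $R(w,\sigma)$ is the largest $|z|$ for which
$$(z-1)I+\sum_ew_e\,p_{\sigma_e}(z)L_e\tag{II.2}$$
is singular on $\mathbf 1^\perp\subset\mathbb C^N$, or zero if there is no such $z$. The *speed* of $w$ is
$$S(w)\doteq1-\sup_\sigma R(w,\sigma),$$
and $w$ is *robust* if $S(w)>0$. Taking $\sigma=0$ shows that a robust controller satisfies
$$0\preceq K\preceq2I,\qquad S(w)\le\lambda_2(K)\le\lambda_2(\bar K).\tag{II.3}$$
Let $S_n$ be the supremum of $S(w)$ over controllers of range at most $n$, and $S^*$ the supremum over all controllers.

**Problem 1 (Optimal architecture).** Find the order of $S^*$ and an architecture that attains it. In particular, decide whether a fixed $n$ makes $S_n$ comparable to $S^*$ when $f$ grows fast enough.

**Remark 1 (Scope).** Our constructions work in particular for the exact delays $\sigma_e=f(|e|)$. Our upper bounds use the uncertainty in Assumption 1. They are not claimed for exactly known delays or for dynamic controllers.

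## III. Control Design

In Sections III-A and III-B, the $\tau_e$ may be arbitrary positive integers.

### A. Stability Analysis

For a unit vector $v\in\mathbb C^N$ orthogonal to $\mathbf 1$, define
$$a(v)\doteq v^*\bar Kv,\qquad a_t(v)\doteq v^*\bar K_{\le t}v.$$
Thus $a(v)$ is the total gain acting on $v$, and $t\mapsto a_t(v)/a(v)$ is the distribution function of the delay bounds that $v$ sees. Let $C_0\doteq3072$.

**Theorem 1 (Median rule).**

(i) Let $w\ge0$ with $\lambda_2(K)>0$, let $\tau$ be the largest $\tau_e$ in use, and let $0<\varepsilon_0\le1/2$. Suppose that for every $v$ there is $\varepsilon\in[\varepsilon_0,1/2]$ such that
$$a_t(v)\ge(\tfrac12+\varepsilon)\,a(v)\quad\text{at}\quad t=\frac{\varepsilon}{8a(v)}.\tag{III.1}$$
Then $S(w)\ge\min\{\lambda_2(K)/2,\ \varepsilon_0/(16\tau)\}$.

(ii) Let $w$ be robust, with gains of any sign. Then, for every $v$ and every $\varepsilon\in(0,1/2]$,
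$$a_t(v)\ge(\tfrac12-\varepsilon)\,a(v)\quad\text{at}\quad t=\frac{C_0}{\varepsilon^4a(v)}.$$

In words, the product of gain and median delay must be bounded. Almost half of the gain may sit on arbitrarily slow links.

Part (i) is proved in Appendix A by the quadratic-form argument of [7]. Part (ii) is harder, because the Laplacians of fast and slow links need not commute. It rests on the following lemma.

**Lemma 1 (One slow delay).** Let $A$ and $B\succeq0$ be real symmetric matrices, and let $T\ge1$ be an integer. Suppose that $(z-1)I+A+p_\sigma(z)B$ is nonsingular for all $|z|\ge1$ and $\sigma\in[0,T]$. Then, for $0<\varepsilon\le1$,
$$(1-\varepsilon)B\preceq A+\frac{C_0}{\varepsilon^3T}I.$$

*Proof.* See Appendix B. ∎

**Corollary 1 (Doubling inequality).** Let $w$ be robust, and suppose that $\tau_e\ge t>0$ for all $e\in\mathcal A$. Then, for $0<\varepsilon\le1$,
$$(1-\varepsilon)\bar K_{\mathcal A}\preceq\bar K_{\mathcal A^c}+\frac{C_0}{\varepsilon^3t}I.\tag{III.2}$$
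In particular,
$$S(w)\le3\lambda_2(\bar K_{\mathcal A^c})+16C_0/t.\tag{III.3}$$

*Proof.* Write $K_{\mathcal A}=B-B_-$, separating positive from negative gains. Give the links of $B$ a common delay in $[0,\lceil t\rceil]$, and all other links zero delay. Lemma 1 applies on $\mathbf 1^\perp$ with $A=K_{\mathcal A^c}-B_-$. It gives (III.2), because $\bar K_{\mathcal A}=B+B_-$ and $K_{\mathcal A^c}\preceq\bar K_{\mathcal A^c}$. For (III.3), take $\varepsilon=1/2$ and use (II.3). ∎

*Proof of Theorem 1(ii).* With $\mathcal A=\{e:\tau_e>t\}$, inequality (III.2) gives $(1-\varepsilon)(a-a_t)\le a_t+\varepsilon a$. Hence $2a_t\ge(1-2\varepsilon)a$. ∎

### B. Optimization of Feedback Gains

For each value $T$ taken by the $\tau_e$, set $\varepsilon=1/\log_2(4T)$ and consider the semidefinite program
$$\begin{aligned}\max_{w\ge0}\quad&\min\{\lambda_2(K),\ \varepsilon/(64T)\}\\ \text{s.t.}\quad&w_e=0\ \text{ if }\tau_e>T,\\&K_{\ge t}\preceq(1-\varepsilon)K_{<t}+\frac{\varepsilon^2}{256t}I\quad\text{for all }t\in\{\tau_e\}.\end{aligned}\tag{III.4}$$

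**Proposition 1 (Near-optimal design).** Let $w$ solve (III.4) for the $T$ with the largest optimal value. Then $S(w)\ge cS^*/\log_2^5(2/S^*)$, where $c>0$ is an absolute constant.

*Proof.* See Appendix C. ∎

### C. A Multiscale Controller

Exact orders require an explicit design. A *ladder of order* $\beta\in\{1,2\}$ is a family of Laplacians $\Phi_m$, $m=1,2,4,\dots$, with nonnegative gains and range at most $m$. We require $\Phi_1=L$ and, for some $c_0\in(0,1]$,
$$\Phi_{2m}\preceq\Phi_m\preceq m^{-\beta}I,\qquad \lambda_2(\Phi_m+m^\beta\gamma L)\ge c_0\gamma\ \text{ if }m^\beta\gamma\le1.\tag{III.5}$$

**Lemma 2 (Ladders).** Every graph has a ladder of order 1 with $c_0=1/2$. Every Cayley graph of an Abelian group has a ladder of order 2 with $c_0=1/(3\Delta)$.

*Proof.* In general, take $\Phi_m=(I-(I-L)^m)/m$. The matrix $I-L$ is stochastic and positive semidefinite, which gives the signs and the ordering. If $m\gamma\le1$, then $\lambda_2(\Phi_m)\ge(1-\exp(-m\gamma))/m\ge\gamma/2$.

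In the Abelian case, let $U_s$ be translation by $s$. Take $\Phi_m=(2\Delta m^2)^{-1}\sum_s(I-U_s^m)$, where $s$ runs over the $\Delta$ generators. A character $s\mapsto\exp(\mathrm i\xi_s)$, with $|\xi_s|\le\pi$, has eigenvalue $(\Delta m^2)^{-1}\sum_s\sin^2(m\xi_s/2)$. This gives the ordering. If all $|\xi_s|\le\pi/m$, this eigenvalue is at least $4/\pi^2$ times that of $L$. Otherwise the eigenvalue of $L$ is at least $1/(\Delta m^2)$. ∎

Set $\delta_k\doteq(k+1)^{-2}$, $\kappa_k\doteq2^k(k+1)^6\le128^k$, and $b\doteq1/(1024f(1))$. Define
$$B_0=b,\qquad b_k=(1-\delta_k)B_{k-1},\qquad B_k=B_{k-1}+b_k.$$
Since $\sum_{k\ge1}\delta_k<1$, we have $2^{k-1}b\le B_k\le2^kb$.

**Proposition 2 (Each layer doubles the speed).** Fix a ladder of order $\beta$ and an integer $r\ge0$. Let $1=m_0,m_1,\dots,m_{r+1}$ be powers of two with $m_{r+1}^\beta\le1/\gamma$ and
$$m_k^\beta\ge\kappa_k\max\{f(m_{k-1}),m_{k-1}^\beta\},\qquad1\le k\le r+1.\tag{III.6}$$
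Then the controller $K=2bL+\sum_{k=1}^rb_k\Phi_{m_k}$ has speed at least $2^{r-12}c_0\gamma/f(1)$.

Moreover, for each $\zeta>0$ there is $\Gamma=\Gamma(\Delta,\zeta)\ge128$ with the following property. If (III.6) holds with $\Gamma^k$ in place of $\kappa_k$, then the same bound is achieved with nonnegative gains and at most $\zeta N$ shortcuts.

*Proof.* See Appendix D. ∎

## IV. Optimal Architectures

**Theorem 2 (Fixed range is order-optimal only on expanders).** Fix any delay law $f$ and any $\zeta>0$, and consider graphs of maximum degree at most $\Delta$.

(i) For every $n$, we have $\gamma/(32f(1))\le S_n\le C(n,\Delta)\,\gamma$.

(ii) For every $Q$ there is $\gamma_0>0$ such that each graph with $\gamma\le\gamma_0$ has a controller with nonnegative gains, at most $\zeta N$ shortcuts, and speed at least $Q\gamma$.

Hence, on a family of such graphs, $\inf S_n/S^*>0$ holds for some fixed $n$ if and only if $\inf\gamma>0$.

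*Proof.* For the lower bound in (i), apply Theorem 1(i) to $K=L/(16f(1))$ with $\varepsilon=1/2$. For the upper bound, (II.3) gives $|w_e|\le2$. If $|e|\le n$, then $L_e\preceq n\sum L_{e'}$, with the sum over the edges of a shortest path. Each edge lies on a number of these paths that is bounded in terms of $n$ and $\Delta$. Thus $\bar K\preceq C(n,\Delta)L$, and (II.3) applies.

For (ii), choose $r$ with $2^{r-13}\ge Qf(1)$ and use Proposition 2 with the ladder of order 1. The $m_k$ can be chosen depending only on $f$, $\Delta$ and $\zeta$. Take $\gamma_0=1/m_{r+1}$. The last claim follows from (i), (ii) and $S^*\le1$. ∎

Random regular graphs, the main test cases of [3], are expanders with high probability. They therefore belong to the class where short range suffices in the present model.

We next determine how much long links gain. Let $\ell\doteq\log_2(4/\gamma)$, and let $\asymp$ denote equality up to constant factors.

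**Theorem 3 (Optimal speed).** Consider either of the following settings.

- $\beta=2$, and $\mathcal G$ is an Abelian Cayley graph, such as a ring or a torus. Constants may depend on $f$ and $\Delta$.
- $\beta=1$, and $\mathcal G$ is a hypercube $\{0,1\}^d$. Constants depend only on $f$.

(a) Suppose that $f(n)/f(m)\ge c(n/m)^\alpha$ for all $n\ge m$, for some $c>0$ and $\alpha>\beta$. Define
$$n_0=1,\qquad n_k=\max\{2n_{k-1},\lceil f(n_{k-1})^{1/\beta}\rceil\},\qquad r_*=\min\{k:n_k^\beta\ge1/\gamma\}.$$
Then $S^*\asymp2^{r_*}\gamma$. In particular, if $f(n)\asymp n^\alpha$, then
$$S^*\asymp\gamma\,\ell^{\,1/\log_2(\alpha/\beta)}.$$
In the first setting, this order is attained with at most $\zeta N$ shortcuts for any $\zeta>0$, with a constant that depends on $\zeta$.

(b) If $f(n)\asymp n^\beta$, then $\log_2(S^*/\gamma)=\sqrt{2\ell}+O(\log\ell)$.

(c) If $f(n)\asymp n^\alpha$ with $0<\alpha<\beta$, and $\mathcal G$ is a torus $\mathbb Z_M^d$ with $M\ge3$ or a hypercube, then $S^*\asymp\gamma^{\alpha/\beta}$.

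The lower bounds in (a) and (b) with $\beta=1$ hold on every connected graph, with constants that depend only on $f$.

*Proof.* See Appendix E. ∎

For a ring of $N$ agents, every fixed range gives speed $\Theta(N^{-2})$. Theorem 3 gives the following optimal orders, where $\log^*$ is the iterated logarithm.

| $f(n)$ | order of $S^*$ |
|---|---|
| $n$ | $N^{-1}$ |
| $n^2$ | $N^{-2}\,4^{\sqrt{\log_2N}}$, up to powers of $\log N$ |
| $n^3$ | $N^{-2}(\log N)^{1.709\ldots}$ |
| $n^4$ | $N^{-2}\log N$ |
| $2^n$ | $N^{-2}\,2^{\log^*N}$ |

The next result shows that these gains need many scales and unbounded gain–delay products.

**Corollary 2 (Necessary structure).** In either setting of Theorem 3, let $f(n)\ge cn^\beta$. A controller that uses $r$ distinct link lengths has speed $O(2^r\gamma)$. A controller with $\sum_{e\ni i}|w_e|\tau_e=O(1)$ at every agent has speed $O(\gamma)$.

*Proof.* See Appendix E. ∎

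The second class contains every stabilizing controller with nonnegative gains in the common-delay model. Indeed, stability there forces $\|K\|<\pi/(2f(n))$ by [2, Proposition 4].

## V. Conclusion

When each link has its own uncertain delay, having few links and having short links are different properties. On a ring with delay law $n^\alpha$, $\alpha>2$, an order-optimal controller needs only a small fraction of extra links. Yet it must use at least of order $\log\log N$ different link lengths, and no delay law makes a fixed range sufficient. These statements are asymptotic, and we have not optimized the constants. The optimal speed for exactly known delays and for time-varying delays is not determined here.

## Appendix

### A. Proof of Theorem 1(i)

It suffices to consider a root $z$ of (II.2) with $|z|\ge1-\varepsilon_0/(8\tau)$. For such a root, $|z^{-j}|\le1+\varepsilon_0/4\le9/8$ whenever $0\le j\le\tau$.

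Let $v\perp\mathbf 1$ be a unit null vector, and take $\varepsilon$ and $t$ from (III.1). Then
$$1-z=\sum_ew_e(v^*L_ev)\,p_{\sigma_e}(z),\qquad\text{so}\qquad|1-z|\le\tfrac98a.$$
We have $z^{-j}-1=(1-z)\sum_{l=1}^jz^{-l}$. Hence every used link with $\tau_e\le t$ satisfies $|p_{\sigma_e}(z)-1|\le2ta=\varepsilon/4$. It follows that
$$\operatorname{Re}(1-z)\ge(1-\tfrac\varepsilon4)a_t-(1+\tfrac\varepsilon4)(a-a_t)\ge\tfrac74\varepsilon a.$$
Since $a_t>0$, we have $t\ge1$ and thus $a\le\varepsilon/8$. Therefore
$$|z|^2=1-2\operatorname{Re}(1-z)+|1-z|^2\le1-2\varepsilon a,$$
which gives $|z|\le1-\varepsilon a$.

If $a\le1/(16\tau)$, then (III.1) holds with $\varepsilon=1/2$, and $|z|\le1-\lambda_2(K)/2$. Otherwise $\varepsilon a\ge\varepsilon_0/(16\tau)$. ∎

### B. Proof of Lemma 1

Put $\eta=\varepsilon/4$, $A'=A+\eta B$ and $B'=(1-\eta)B$. We prove
$$(1+\eta)^{-2}B'\preceq A'+\frac{48}{\eta^3T}I.\tag{B.1}$$
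This suffices, because $(1-\eta)(1+\eta)^{-2}-\eta\ge1-4\eta$.

**Real roots.** The case $\sigma=0$ gives $A'\preceq A'+B'=A+B\prec2I$. For real $z\ge1$, the symmetric matrix $(z-1)I+A+z^{-T}B$ is nonsingular. It is positive definite for large $z$, hence for all $z\ge1$. At $z=1+1/(\eta T)$ we have $z^{-T}\le\eta$, so
$$A'\succeq-\frac1{\eta T}I.\tag{B.2}$$
If $\eta T\le1$, then $B'\preceq2I-A'\preceq A'+\frac4{\eta T}I$, and (B.1) follows. From now on $\eta T>1$. In particular, $T\ge2$ and $2I-A'\preceq3I$.

**High frequencies.** Fix $\omega\in[\pi/T,\pi)$. For $\rho\ge1$, let $z=\rho\exp(\mathrm i\omega)$ and
$$h_\rho(p)=\det\big((z-1)I+A+pB\big).$$
If $h_\rho(p)=0$ with unit null vector $v$, then $\operatorname{Im}z+(v^*Bv)\operatorname{Im}p=0$. So every zero of $h_\rho$ has $\operatorname{Im}p<0$.

The path $\sigma\mapsto p_\sigma(z)$ is the polygonal line through $1,z^{-1},z^{-2},\dots$. It turns strictly clockwise about the origin. It first meets the negative real axis on side number $\lceil\pi/\omega\rceil\le T$. Close it there with the real segment back to 1.

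The result is a Jordan curve in the closed unit disc that depends continuously on $\rho$. The polynomial $h_\rho$ has no zero on the polygonal part, by hypothesis, and none on the real segment. By the argument principle, the number of enclosed zeros does not depend on $\rho$. This number is zero, since $h_\rho$ has no zero in the unit disc for large $\rho$.

For $\rho=1$, the enclosed region is the lower part of a convex polygon inscribed in the unit circle. Its closure is convex and contains both the point 1 and the lower half of the disc of radius $\cos(\omega/2)$. Thus, for $|q|\le\cos(\omega/2)$, the point $\eta+(1-\eta)q$ lies in this closure or in the closed upper half-plane. Consequently,
$$\det\big((\exp(\mathrm i\omega)-1)I+A'+qB'\big)\ne0\quad\text{for }|q|\le\cos(\omega/2).\tag{B.3}$$

Define
$$M(s)=B'^{1/2}\big(A'+s(2I-A')\big)^{-1}B'^{1/2}.$$
For $s=\mathrm i\tan(\omega/2)$, we have $\exp(\mathrm i\omega)=(1+s)/(1-s)$ and $|1-s|=1/\cos(\omega/2)$. Multiplying the matrix in (B.3) by $1-s$ shows that $I+qM(s)$ is nonsingular for all $|q|\le1$. Using conjugation and $\tan(\pi/(2T))\le2/T$, we conclude that the spectral radius satisfies
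$$\operatorname{spr}M(\mathrm i\nu)<1\quad\text{for real }\nu\text{ with }|\nu|\ge2/T.\tag{B.4}$$

**Maximum principle.** Let
$$s_1=\frac2{\eta T},\qquad s_0=\frac{8s_1}{\eta^2},\qquad\Omega=\{s:\operatorname{Re}s\ge0,\ |s|\ge s_1\}.$$
The poles of $M$ are among the points $-y$, where $y=\lambda/(2-\lambda)$ and $\lambda$ is an eigenvalue of $A'$. By (B.2), $y\ge-s_1/4$. So $M$ is holomorphic near $\Omega$ and vanishes at infinity. Also $M(s_0)\succeq0$, so $\mu\doteq\|M(s_0)\|=\operatorname{spr}M(s_0)$.

On the semicircle $|s|=s_1$ in $\Omega$, factoring out $(A'+s_0(2I-A'))^{-1/2}B'^{1/2}$ and its transpose gives
$$\|M(s)\|\le\mu\max_y\frac{y+s_0}{|y+s|}\le\frac{2s_0}{s_1}\mu.$$
Here we used $|y+s|\ge\max\{y,s_1\}$ for $y\ge0$, and $|y+s|\ge3s_1/4$ for $y<0$.

Let $\phi(s)=s^2/(s+\eta s_0)^2$. Then $|\phi|\le1$ on $\Omega$, and $|\phi|\le s_1^2/(\eta s_0)^2$ on the semicircle. Hence $\operatorname{spr}(\phi M)$ is at most $\mu/4$ on the semicircle. By (B.4), it is at most 1 on the rest of $\partial\Omega$.

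The spectral radius of a holomorphic matrix function is subharmonic [8]. The maximum principle at $s_0$ gives
$$(1+\eta)^{-2}\mu\le\max\{1,\mu/4\}.$$
As $\eta<1$, this forces $\mu\le(1+\eta)^2$. Therefore
$$(1+\eta)^{-2}B'\preceq A'+s_0(2I-A')\preceq A'+3s_0I,$$
which is (B.1). ∎

### C. Proof of Proposition 1

We use the following elementary implication, valid for $a\ge0$ and $0<\delta\le1$:
$$a-y\le(1-\delta)y+\delta a/4\quad\Longrightarrow\quad y\ge(\tfrac12+\tfrac\delta8)a.\tag{C.1}$$

**Feasible controllers are fast.** Let $w$ be feasible with $\lambda_2(K)>0$. Given $v$, put $t=\varepsilon/(64a)$. Then $a-a_t\le(1-\varepsilon)a_t+\varepsilon a/4$. This follows from the constraint at the smallest $\tau_e>t$, and it is trivial if there is none. By (C.1), condition (III.1) holds with $\varepsilon/8$. So $S(w)$ is at least half the objective value.

**The optimal value is large.** Take $w$ with $S\doteq S(w)\ge S^*/2>0$. Let $T$ be the largest $\tau_e$ not exceeding $32C_0/S$. By (III.3), such a $T$ exists and $\lambda_2(\bar K_{\le T})\ge S/6$. Define
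$$w'_e=\mu\,\tau_e^{-4\varepsilon}|w_e|\quad\text{for }\tau_e\le T,\qquad\mu=\frac{\varepsilon^5}{1024C_0},$$
and $w'_e=0$ otherwise. For $1\le t\le T$, inequality (III.2) gives
$$K'_{\ge t}\preceq\mu t^{-4\varepsilon}\bar K_{\ge t/2}\preceq\frac{\mu t^{-4\varepsilon}}{1-\varepsilon}\Big(\bar K_{<t/2}+\frac{2C_0}{\varepsilon^3t}I\Big)\preceq\frac{2^{-4\varepsilon}}{1-\varepsilon}K'_{<t}+\frac{\varepsilon^2}{256t}I.$$
Since $2^{-4\varepsilon}\le(1-\varepsilon)^2$ for $\varepsilon\le1/2$, the controller $w'$ is feasible.

For $\tau_e\le T$ we have $\tau_e^{-4\varepsilon}\ge1/16$, so $\lambda_2(K')\ge\mu S/96$. Also $T\le32C_0/S$. The objective is thus at least a constant times $\varepsilon^5S$, and $1/\varepsilon=O(\log_2(2/S^*))$. ∎

### D. Proof of Proposition 2

Let $T_k=f(m_k)$ and $g_k=\delta_k^3/(256T_{k-1})$. We prove the speed bound for every $K=2bL+\sum_{k=1}^rH_k$ in which $H_k$ is a Laplacian with nonnegative gains and range at most $m_k$, and
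$$-2^{-k-2}bL\preceq H_k-b_k\Phi_{m_k}\preceq2^{-k-2}bL,\qquad\|H_k\|\le g_k.\tag{D.1}$$
The choice $H_k=b_k\Phi_{m_k}$ qualifies, because (III.5) and (III.6) give $\|b_k\Phi_{m_k}\|\le g_k/8$.

**Median condition.** Set $\theta_k=\delta_{k+1}/(64T_k)$. This sequence is decreasing, and
$$\sum_{j>k}\|H_j\|\le\delta_{k+1}\theta_k/4.$$
Since $\theta_0=4b$, every $v$ has $a\le\theta_0$.

If $a\le\theta_r$, then (III.1) holds with $\varepsilon=\delta_{r+1}/8$, because $t\ge T_r$.

Otherwise $\theta_k<a\le\theta_{k-1}$ for some $1\le k\le r$. Take $\varepsilon=\delta_k/8$, so that $t\ge T_{k-1}$. By (III.5) and (D.1),
$$a_t\ge y\doteq v^*\Big(2bL+\sum_{j<k}H_j\Big)v\ge B_{k-1}\,v^*\Phi_{m_k}v+\tfrac34b\,v^*Lv.$$
On the other hand,
$$v^*H_kv\le(1-\delta_k)B_{k-1}\,v^*\Phi_{m_k}v+\tfrac18b\,v^*Lv\le(1-\delta_k)y.$$
The later layers contribute at most $\delta_ka/4$. Hence (C.1) gives (III.1).

**Speed.** Theorem 1(i) yields $S\ge\min\{\lambda_2(K)/2,\ \delta_{r+1}/(128T_r)\}$. Condition (III.6) at $k=r+1$ gives $\delta_{r+1}/T_r\ge2^r\gamma$ and $m_r^\beta\gamma\le2^{-r}$. Thus
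$$K\succeq B_r\Phi_{m_r}+\tfrac34bL\succeq2^{r-1}b\,(\Phi_{m_r}+m_r^\beta\gamma L).$$
So $\lambda_2(K)\ge2^{r-1}bc_0\gamma$, and the speed bound follows.

**Few shortcuts.** We use the following result of [9, Section 4], which extends [10]. Suppose that $\sum_eu_eu_e^\top\preceq I$ has trace at most $q$, with $q\ge1$, and let $0<\epsilon<1/2$. Then there are $s_e\ge0$, of which $O(q/\epsilon^2)$ are nonzero, such that $\|\sum_e(s_e-1)u_eu_e^\top\|\le\epsilon$.

We also need a bound on the eigenvalues of $L$. A tour around a spanning tree is a closed walk of length $2N-2$ that visits every node and uses each tree edge twice. Pulling a vector back to this cycle does not decrease its norm and at most doubles its unnormalized Laplacian form. The $j$th eigenvalue of the cycle is at least $(j-1)^2/N^2$. By the Courant–Fischer theorem,
$$\lambda_j(L)\ge\frac{(j-1)^2}{4\Delta N^2}.\tag{D.2}$$

Fix $k$, write $\Phi=\Phi_{m_k}=\sum_e\varphi_eL_e$, and put $h=g_k/(2b_k)$. With $L^+$ the pseudoinverse of $L$, define
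$$u_e=\sqrt{\varphi_e/2}\,\big((L^+)^{1/2}\chi_e,\ h^{-1/2}\chi_e\big)\in\mathbb R^{2N}.$$
Since $\Phi\preceq L$ and $\Phi\preceq hI$, both diagonal blocks of $\sum_eu_eu_e^\top$ are at most $I/2$. Hence the sum is at most $I$.

By (III.5) and (D.2),
$$\operatorname{tr}(L^+\Phi)\le\sum_{j\ge1}\min\Big\{1,\frac{4\Delta N^2}{m_k^\beta j^2}\Big\}\le4\sqrt\Delta\,Nm_k^{-\beta/2}.$$
Also $h\ge4/(\kappa_kT_{k-1})$ and $m_k^\beta\ge\Gamma^kT_{k-1}$, so $\operatorname{tr}\Phi/h\le N(128/\Gamma)^k$. We may therefore take
$$q_k=N\big(4\sqrt\Delta\,\Gamma^{-k/2}+(128/\Gamma)^k\big).$$
This is at least 1, because $\Gamma^{-k}\ge\gamma\ge1/(4\Delta N^2)$.

Apply the cited result with $\epsilon=4^{-k-1}$, and set $H_k=b_k\sum_es_e\varphi_eL_e$. The two diagonal blocks give the two conditions in (D.1). The total number of shortcuts is $O(\sum_{k\ge1}16^kq_k)$, which is at most $\zeta N$ for large $\Gamma$. ∎

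### E. Proofs of Theorem 3 and Corollary 2

Constants $C$ below have the dependence stated in Theorem 3.

**Lower bounds.** For (a) and (b) we use only Lemma 2 and Proposition 2, so the case $\beta=1$ covers every graph. Whenever the value of $r$ below is negative, the bound $S_1\ge\gamma/(32f(1))$ suffices.

For (a), fix $\Gamma\ge128$ and define $\Lambda$ by $\Lambda^{\alpha-\beta}=\Gamma$. The growth assumption gives $n_k/n_{k-1}\to\infty$, hence $n_k\Lambda^{-k}\to\infty$. Let $j$ be a large constant. For $k\ge1$, let $m_k$ be the largest power of two not exceeding $n_{k+j}\Lambda^{-k-j}$. For $k\ge2$,
$$\max\{f(m_{k-1}),m_{k-1}^\beta\}\le C\Lambda^{-\alpha(k+j-1)}f(n_{k+j-1})\le C\Lambda^{-\alpha(k+j-1)}n_{k+j}^\beta\le4C\Lambda^\alpha\Gamma^{-k-j}m_k^\beta.$$
So, for large $j$, condition (III.6) holds with $\Gamma^k$ for all $k\ge2$. It also holds for $k=1$, since $m_1\to\infty$ as $j\to\infty$.

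With $r=r_*-j-2$ we have $m_{r+1}^\beta\le n_{r_*-1}^\beta<1/\gamma$. Proposition 2 gives speed at least a constant times $2^{r_*}\gamma$, together with the claim on shortcuts.

If $f(n)\asymp n^\alpha$, then $\log n_k=(\alpha/\beta)\log n_{k-1}+O(1)$ and $n_k\to\infty$. Hence $r_*=\log_{\alpha/\beta}\ell+O(1)$.

For (b), take the smallest powers of two allowed by (III.6). Then $\log_2m_k^\beta\le k^2/2+O(k\log(k+1))$, so we can take $r=\sqrt{2\ell}-O(\log\ell)$.

For (c), let $\tau=f(\operatorname{diam}\mathcal G)$ and $K=(I-\mathbf 1\mathbf 1^\top/N)/(16\tau)$. Theorem 1(i) gives speed at least $1/(32\tau)$. Tori have $\gamma=\sin^2(\pi/M)/d$ and hypercubes have $\gamma=1/d$. In both cases $(\operatorname{diam}\mathcal G)^\beta\asymp1/\gamma$.

**A recursion over scales.** As in [11], we bound $\lambda_2$ through a Euclidean embedding. We need points $F_i$, with mean $\bar F$, such that
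$$y_{ij}\doteq\|F_i-F_j\|^2\le|\{i,j\}|^\beta,\qquad\sum_i\|F_i-\bar F\|^2\ge c_1N/\gamma.$$
For the hypercube, the identity embedding works with $c_1=1/4$.

For a Cayley graph, let $F_i$ be the $i$th column of the orthogonal projector onto the $\gamma$-eigenspace of $L$. Then $\bar F=0$, and $\|F_i\|$ is constant by symmetry. Also $\sum_{j:\{i,j\}\in\mathcal E}y_{ij}=4\Delta\gamma\|F_i\|^2$. Rescaling this sum to 1 gives the required embedding with $c_1=1/(4\Delta)$.

Let $w$ be robust, and define
$$D(n)\doteq\frac1N\sum_{|e|\le n}|w_e|\,y_e,\qquad D(0)=0.$$
Testing on the coordinates of $F-\bar F$ gives $\lambda_2(\bar K_{\{|e|\le m\}})\le\gamma D(m)/c_1$. By (III.3) and (II.3),
$$S(w)\le\frac{3\gamma D(m)}{c_1}+\frac{16C_0}{f(m+1)},\qquad S(w)\le\frac{\gamma D(\infty)}{c_1}.\tag{E.1}$$

Let $0\le m\le n$ with $n\ge1$, let $0<\varepsilon\le1/4$, and put $u=\varepsilon n^{-\beta}$. The Gaussian kernel $X_{ij}=\exp(-uy_{ij})$ is positive semidefinite and has trace $N$. Moreover,
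$$\operatorname{tr}(XL_e)=2\big(1-\exp(-uy_e)\big).$$
This is at most $2uy_e$ for every link, and at least $2(1-\varepsilon)uy_e$ when $|e|\le n$. Take the trace of (III.2) against $X$, with $\mathcal A=\{e:|e|>m\}$. We obtain
$$2u(1-\varepsilon)^2\big(D(n)-D(m)\big)\le2uD(m)+\frac{C_0}{\varepsilon^3f(m+1)}.$$
Hence
$$D(n)\le(2+4\varepsilon)D(m)+\frac{C_0\,n^\beta}{\varepsilon^4f(m+1)}.\tag{E.2}$$
In particular, $D(1)\le C$.

**Upper bounds.** In (a), use the sequence $n_k$ of the statement. In (b), use $n_0=1$ and $n_k=n_{k-1}\lceil(2^k\delta_k^5)^{1/\beta}\rceil$. In both cases, $n_k^\beta/f(n_{k-1}+1)\le C(1+2^k\delta_k^5)$. Thus (E.2) with $\varepsilon=\delta_k$ gives
$$2^{-k}D(n_k)\le(1+2\delta_k)\,2^{-(k-1)}D(n_{k-1})+C\big(2^{-k}\delta_k^{-4}+\delta_k\big).$$
Both $\delta_k$ and $2^{-k}\delta_k^{-4}$ are summable, so $D(n_k)\le C2^k$.

Apply (E.1) with $m=n_k$ at the first $k$ for which $n_k^\beta\ge1/\gamma$. This gives $S(w)\le C2^k\gamma$. In (a), this index is $r_*$. In (b), we have $\log_2n_k^\beta\ge k^2/2-O(k\log(k+1))$, so $k\le\sqrt{2\ell}+O(\log\ell)$.

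In (c), take $n_k=Q^k$ for an integer $Q$ with $Q^{\beta-\alpha}\ge6$, and $\varepsilon=1/4$. Then (E.2) reads $D(n_k)\le3D(n_{k-1})+Cn_k^{\beta-\alpha}$, so $D(n_k)=O(n_k^{\beta-\alpha})$. Using (E.1) with $n_k^\beta\asymp1/\gamma$ gives $S(w)=O(\gamma^{\alpha/\beta})$. This proves Theorem 3.

**Corollary 2.** Apply (E.2) with $n$ equal to the $k$th smallest length in use, $m=n-1$, and $\varepsilon=\delta_k$. The summation above gives $D(\infty)\le C2^r$. For the second claim, $y_e\le|e|^\beta\le\tau_e/c$ gives $D(\infty)=O(1)$. Both claims now follow from (E.1). ∎
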